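# STABILITY OF MINIMAX SOLUTIONS IN STOCHASTIC PROGRAMMING WITH RECOURSE – THE ROLE OF MEAN AND COVARIANCE

Claude

*Autonomous unpublished manuscript*

We study how the minimax solution of a stochastic program with recourse depends on the prescribed moments when the support is unrestricted. The recourse cost is any convex Lipschitz function of $b-Ax$ that is not affine on a line. If the mean and a nonsingular covariance matrix are prescribed and $A$ satisfies a rank condition, the minimax objective is shown to be locally strongly concave. Whenever the minimax solution exists, it is therefore unique and locally Lipschitz in the moments. For almost all true moments, it inherits asymptotic normality from their estimates (Theorem 1). For linear recourse, explicit curvature and finite-sample bounds are given, and partly random right-hand sides are treated (Theorems 2, 3). Conversely, take two or more right-hand sides and a finite translation invariant system of continuous moment functions that keeps the worst case finite. Unless the system reduces to mean and covariance, some program of the same class has no continuous minimax solution (Theorem 4).

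*Key words:* Stochastic Programming, Minimax Approach, Moment Problem, Estimation, Strong Convexity, Stability, Asymptotic Normality.

## 1. Introduction

The minimax approach replaces an unknown distribution by the least favorable one with given moments. These moments come from data, so one needs to know whether the resulting decision is stable with respect to them.

Consider the program

$$\text{maximize}\quad f(x;\eta)=c(x)-\Phi(x;\eta)\quad\text{on the set }\mathscr X,\qquad \Phi(x;\eta)=\sup_{F\in\mathscr F_\eta}E_F\,Q(b-Ax). \tag{1}$$

Here $\mathscr X\subset\mathbb R^n$ is closed and convex, $c$ is concave, and $Q:\mathbb R^m\to\mathbb R$ is a convex recourse cost. The set $\mathscr F_\eta$ consists of all distributions of the random coefficients under which given functions $g_1,\dots,g_k$ have expectations $\eta_1,\dots,\eta_k$. In applications (1) is solved with an estimate $y^N$ in place of $\eta$, which gives a solution $\hat x(y^N)$.

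Dupačová [5] posed the problem of the asymptotic distribution of $\hat x(y^N)$. Her general theorem assumes a smooth objective, a nonsingular Hessian and strict complementarity. For minimax programs she verified the first two assumptions in the case of simple recourse with estimated means and known variances. There $\Phi$ is a sum of one-dimensional terms given by Scarf's formula [16].

No comparable formula is available for general recourse. With prescribed mean and covariance, even the evaluation of $\Phi$ is NP-hard [2]. Later work on (1) established consistency [6, 14, 19] and quantitative stability [12, 20], with rates for the solutions obtained under assumed growth conditions; see also the survey [10]. The general limit theory for optimal solutions [8, 18] likewise takes second-order regularity as a hypothesis. For a *known* distribution, Schultz [17] proved strong convexity of the expected recourse cost when there is a density locally bounded away from zero; see also [3]. This does not apply to (1), where the least favorable distribution is typically discrete and moves with $x$.

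The closest result known to us is that of Ahipaşaoğlu, Li and Natarajan [1] for the function $Q(z)=\max_i z_i$ of discrete choice. They represent its worst-case expectation by a strongly concave program on a simplex.

The following example shows that stability can fail, even for linear programs and interior moment vectors.

**Example.** Let $Q(b-Ax)=\max\{b_1+x,|b_2|\}$, $c(x)=x/2$ and $\mathscr X=[0,\frac14]$. Let $F_p$ put mass $p\in(0,1)$ at $(1,0)$ and mass $(1-p)/2$ at each of $(0,\pm1)$. Prescribe the mean, the covariance matrix, $Eb_2^3$ and $Eb_2^4$ as under $F_p$. For $x\in\mathscr X$, the polynomial

$$\tfrac12(1+b_1^2+b_2^2)+x(b_2^2-1)^2$$

majorizes the recourse cost and equals it at the three atoms. Hence $\Phi=1+px$, and the solution jumps from $\frac14$ to $0$ as $p$ crosses $\frac12$.

The moment vector is interior. Indeed, a nonnegative combination of $1$ and the moment functions that vanishes at the atoms has zero gradient there. It is therefore independent of $b_1$, and as a quartic in $b_2$ with three double zeros it vanishes identically.

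We shall prove that such jumps are impossible if exactly the mean and a nonsingular covariance matrix are prescribed, provided $Q$ is Lipschitz and not affine on any line and $A$ satisfies a rank condition. The worst case then creates the curvature that the general theory has to assume (Section 2). For linear recourse this curvature can be bounded explicitly (Section 3). For $m\ge2$, no essentially different translation invariant system of continuous moment functions gives the same guarantee (Section 4).

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order.

## 2. General theorem

Let $\xi\in\mathbb R^l$ consist of all components of $b$, followed by any subset, possibly empty, of the entries of $A$. The other entries of $A$ are fixed. For $y=(\nu,S)$, let $\mathscr F_y$ be the set of all distributions of $\xi$ with mean $\nu$ and covariance matrix $S$. The matrix $E(A^{\mathrm T}A)$ is determined by $y$.

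Let $Y$ be the open set of those $y$ for which $S$ and $E(A^{\mathrm T}A)$ are positive definite. For fixed $A$, the second condition means full column rank. Let $Y_0$ be the set of $y\in Y$ for which (1.1) has an optimal solution.

**Theorem 1.** *Assume:*

(i) *$Q:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, and is not affine on any line.*

(ii) *$\mathscr X$ is nonempty, closed and convex, and $c$ is concave and continuous on $\mathscr X$.*

*Then:*

(A) *$\Phi$ has a locally Lipschitz gradient on $\mathbb R^n\times Y$. It is strongly convex in $x$ on bounded sets, uniformly for $y$ in compact subsets of $Y$.*

(B) *$Y_0$ is open. On $Y_0$ the optimal solution $\hat x(y)$ is unique and locally Lipschitz.*

(C) *For every $\eta\in Y_0$ outside a set of Lebesgue measure zero, $\sqrt N(y^N-\eta)\to Z\sim N(0,V)$ in distribution implies*

$$\sqrt N\,(\hat x(y^N)-\hat x(\eta))\to N\Big(0,\ \frac{\partial\hat x(\eta)}{\partial y}\,V\Big(\frac{\partial\hat x(\eta)}{\partial y}\Big)^{\mathrm T}\Big). \tag{1}$$

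*If $Q$, $c$ and $\mathscr X$ are semialgebraic, for instance polyhedral, the exceptional set lies in a proper algebraic subset. In that case the left-hand side of* (1) *converges in distribution for every $\eta\in Y_0$, to the directional derivative $\hat x'(\eta;Z)$.*

**Proof.** (a) *The quadratic majorant.* For $\Sigma\succ0$, let $W(\mu,\Sigma)$ be the supremum of $EQ(z)$ over random vectors $z$ with mean $\mu$ and covariance matrix $\Sigma$. We use the standard duality argument [7].

As a function of $(Ez,Ezz^{\mathrm T})$, the supremum is finite and concave. It has a supporting affine function at the interior point $(\mu,\Sigma+\mu\mu^{\mathrm T})$. Evaluating that function at point masses gives a polynomial

$$q(z)=\alpha+a^{\mathrm T}(z-\mu)+\tfrac12(z-\mu)^{\mathrm T}M(z-\mu)\ge Q(z),\qquad W(\mu,\Sigma)=\alpha+\tfrac12\operatorname{tr}M\Sigma . \tag{2}$$

Since $Q$ has an affine minorant, $M\succeq0$. Suppose $Mh=0$ with $h\ne0$. On a line with direction $h$, the function $q$ is affine, so $Q-q$ is convex and nonpositive, hence constant. This contradicts (i). Thus $M\succ0$.

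Consequently $q-Q\ge\varepsilon|z|^2$ outside some ball, with $\varepsilon>0$. Along a maximizing sequence of distributions $E(q-Q)\to0$, so the second moments outside that ball tend to zero. A weak limit point therefore has the prescribed moments and is carried by $\{q=Q\}$. Call it $F^*$.

At points of $\{q=Q\}$ the convex function $Q$ is differentiable, with $\nabla Q=\nabla q$. Under $F^*$ we thus have

$$\nabla Q(z)=a+M(z-\mu),\qquad E\,\nabla Q(z)=a,\qquad \operatorname{var}\nabla Q(z)=M\Sigma M. \tag{3}$$

(b) *The upper bound.* For an $(m,l)$-matrix $L$ put

$$\widetilde W(\mu,L)=\sup\{EQ(\mu+L\zeta):E\zeta=0,\ E\zeta\zeta^{\mathrm T}=I\}.$$

This is a finite convex function of $(\mu,L)$. If $L$ has rank $m$, then $\widetilde W(\mu,L)=W(\mu,LL^{\mathrm T})$. This is the projection property of [13]. To verify it, given $z$, take $\zeta=L^+(z-\mu)+(I-L^+L)\omega$, where $L^+$ is the pseudoinverse and $\omega$ is an independent standard normal vector.

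Take $q$ from (2) with $\Sigma=LL^{\mathrm T}$, and define

$$R(h,H)=\widetilde W(\mu+h,L+H)-\widetilde W(\mu,L)-a^{\mathrm T}h-\operatorname{tr}L^{\mathrm T}MH .$$

Then

$$0\le R(h,H)\le\tfrac12h^{\mathrm T}Mh+\tfrac12\operatorname{tr}H^{\mathrm T}MH. \tag{4}$$

The right inequality follows from $Q\le q$. The left one holds because a convex function touched from above by a smooth function lies above the tangent plane of the latter. This device is familiar from the theory of convex envelopes [9].

By (4), $\widetilde W$ is differentiable with gradient $(a,ML)$. The gradient of a differentiable convex function is continuous, so $M$ is unique and continuous in $(\mu,\Sigma)$. As $M$ is locally bounded, (4) also shows that the gradient is locally Lipschitz where $L$ has rank $m$.

(c) *The lower bound.* Replacing $Q(z)$ by $Q(\Sigma^{1/2}z)$, we may suppose in this part that $\Sigma=I$. Let $z\sim F^*$ and $\zeta=z-\mu$. Let $D$ be the diameter of the set of all subgradients of $Q$. By (3), $|\zeta|\le r:=D\|M^{-1}\|$. Note that $r\ge1$.

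We first change the probabilities of $F^*$, and then move its points so as to obtain the required moments. For $|v|\le1/(4r)$, let $E_v$ denote expectation under the probability measure with density $1+v^{\mathrm T}\zeta$ relative to $F^*$. Under this measure $\zeta$ has mean $v$ and covariance matrix

$$C_v=I+T_v-vv^{\mathrm T},\qquad T_v=E[(v^{\mathrm T}\zeta)\zeta\zeta^{\mathrm T}].$$

We have $\|T_v\|\le r|v|$, and hence $\|I-C_v\|\le2r|v|\le\frac12$. Under $E_v$, the vector

$$z'=\mu+h+C_v^{-1/2}(\zeta-v)$$

has mean $\mu+h$ and covariance matrix $I$. Since $Q$ and $q$ have the same tangent plane at $z$,

$$Q(z')\ge q(z)+\nabla q(z)^{\mathrm T}(z'-z)=q(z')-\tfrac12(z'-z)^{\mathrm T}M(z'-z).$$

The vector $z'-z$ has mean $h-v$ and covariance matrix $(I-C_v^{1/2})^2$. Also $E_vq(z')=W(\mu,I)+a^{\mathrm T}h+\frac12h^{\mathrm T}Mh$. Taking expectations, we obtain

$$R(h,0)\ge h^{\mathrm T}Mv-\tfrac12v^{\mathrm T}Mv-\tfrac12\operatorname{tr}M(I-C_v^{1/2})^2. \tag{5}$$

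Because $\|I-C_v^{1/2}\|\le2r|v|$, the two subtracted terms add up to at most $\frac52r^2|v|^2\operatorname{tr}M$. For $|h|\le1$ we may take $v=Mh/(5r^2\operatorname{tr}M)$, which gives

$$R(h,0)\ge\frac{|Mh|^2}{10\,r^2\operatorname{tr}M}.$$

Recall that $M$ is continuous and positive definite. In the original coordinates we conclude that $R(h,0)\ge\lambda_0|h|^2$ for small $h$. The constant $\lambda_0>0$ and the permitted size of $h$ are uniform on compact sets of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$.

(d) *Proof of* (A). Write $b-Ax=z_0(x)+B(x)\xi$, where $z_0(x)$ and $B(x)=(I,B_1(x))$ are affine in $x$. Then

$$\Phi(x;y)=\widetilde W(\mu,L),\qquad \mu=z_0(x)+B(x)\nu,\qquad L=B(x)S^{1/2}.$$

The matrix $L$ has rank $m$, so the smoothness assertion follows from (b).

Let $(x,y)$ range over a compact set and let $x'$ be close to $x$. The constants $\lambda_i>0$ below are uniform. Let $h,H$ be the increments of $\mu,L$ from $x$ to $x'$. Then

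$$|h|^2+|H|^2=E|A(x'-x)|^2\ge\lambda_1|x'-x|^2. \tag{6}$$

Split $H=H_1+H_2$, with the rows of $H_1$ in the row space of $L$ and those of $H_2$ orthogonal to it. The rows of $H$ have the form $(0,u)S^{1/2}$. The subspace of such rows meets the row space of $L$ only at zero. By compactness, $|H_2|\ge\lambda_2|H|$.

Let $M'$ be the matrix in (2) at $(\mu+h,L+H)$. The corresponding majorant gives

$$\widetilde W(\mu+h,L+H_1)\le\widetilde W(\mu+h,L+H)-\tfrac12\operatorname{tr}M'H_2H_2^{\mathrm T}.$$

Since $\operatorname{tr}L^{\mathrm T}MH_2=0$ and $R(h,H_1)\ge0$, it follows that $R(h,H)\ge\lambda_3|H|^2$. On the other hand, convexity of $R$, part (c) and (4) give

$$R(h,H)\ge2R(h/2,0)-R(0,-H)\ge\tfrac12\lambda_0|h|^2-\lambda_4|H|^2.$$

A suitable convex combination of these two bounds, together with (6), yields

$$\Phi(x';y)-\Phi(x;y)-\nabla_x\Phi(x;y)^{\mathrm T}(x'-x)=R(h,H)\ge\lambda_5|x'-x|^2 .$$

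Add the same inequality with $x$ and $x'$ interchanged. This gives strong monotonicity of $\nabla_x\Phi$ for nearby points. Subdividing segments extends it to any ball.

(e) *Proof of* (B) *and* (C). Uniqueness follows from (A). Let $\eta\in Y_0$ and let $\mathscr B$ be the closed unit ball around $\hat x(\eta)$. For $y,y'$ near $\eta$, let $x,x'$ be the corresponding maximizers over $\mathscr X\cap\mathscr B$. Optimality of $x$ gives $c(x')-c(x)\le\nabla_x\Phi(x;y)^{\mathrm T}(x'-x)$. Adding the analogous inequality for $x'$, we get

$$(\nabla_x\Phi(x';y')-\nabla_x\Phi(x;y))^{\mathrm T}(x'-x)\le0 .$$

By (A), this implies $|x'-x|\le\text{const}\cdot|y'-y|$. For $y$ close to $\eta$ the maximizer is thus interior to $\mathscr B$, and by concavity it is optimal on $\mathscr X$. This proves (B).

By Rademacher's theorem, $\hat x$ is differentiable almost everywhere on $Y_0$. At each such point (1) follows by the delta method.

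For semialgebraic data, (2) expresses $W$ as a minimum over the quadratic majorants of $Q$. Hence $W$ and $\hat x$ are semialgebraic by the Tarski–Seidenberg theorem. The set where $\hat x$ is not differentiable is then semialgebraic and null, so it lies in a proper algebraic subset.

In that case the quotient $(\hat x(\eta+tv)-\hat x(\eta))/t$ is bounded and semialgebraic in $t$, so it converges as $t\downarrow0$. By the Lipschitz property, the convergence is locally uniform in $v$. The directional delta method [18] completes the proof. ∎

**Remark 1.** Neither strict complementarity nor a constraint qualification was used. The data $c$, $\mathscr X$ and $Q$ are fixed throughout, and only the true moments have to avoid a null set in (1). Sample moments satisfy the hypothesis of (C) whenever $E|\xi|^4<\infty$.

**Remark 2.** Suppose that the moments are only known to lie in a compact subset of $Y$, in the spirit of [4]. The objective is then an infimum of functions with a common local modulus of strong concavity. It is therefore locally strongly concave, and quadratic growth again holds automatically.

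## 3. Special cases

In this section $A$ is fixed, $\mathscr X$ is compact, and assumption (ii) of Theorem 1 holds. We begin with an inequality used in both theorems below.

Replace $Q(b-Ax)$ in (1.1) by a jointly convex cost $\varphi(x;\xi)$ such that each $\varphi(x;\cdot)$ satisfies assumption (i) of Theorem 1. Choose coordinates in which the true moments are $\eta=(\nu,I)$. Let $D$ bound the diameter of the set of subgradients of each $\varphi(x;\cdot)$. For $y=(\nu',S')$ put

$$\delta^2=|\nu'-\nu|^2+|S'-I|^2 .$$

If $\delta\le\frac12$ and $x'$ is optimal for $y$, then

$$\max_{x\in\mathscr X}f(x;\eta)-f(x';\eta)\le\tfrac12D\delta^2. \tag{1}$$

To see this, parametrize the moments by $\theta=(\nu,L)$, as in part (b) of the proof of Theorem 1, and put $\theta'=(\nu',S'^{1/2})$. The function $-f(x;\theta)$ is jointly convex, so $v(\theta)=\min_x(-f(x;\theta))$ is convex.

Let $q$, with matrix $M'$, be the majorant (2.2) of $\varphi(x';\cdot)$ at $y$. Put $\psi(\theta)=Eq(\nu+L\zeta)-c(x')$. Then $v\le-f(x';\cdot)\le\psi$, with equality at $\theta'$. Hence $v$ lies above the tangent plane of $\psi$ at $\theta'$. The left-hand side of (1) is therefore at most

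$$\tfrac12\|M'\|\big(|\nu'-\nu|^2+|S'^{1/2}-I|^2\big)\le\tfrac12\|M'\|\delta^2 .$$

Finally, (2.3) gives $M'S'M'\preceq\frac14D^2I$. Since $S'\succeq\frac12I$, we have $\|M'\|\le D$, and (1) follows.

For complete linear recourse, $Q$ is the support function of the feasible set of the second-stage dual. In this case all constants can be made explicit. Write $|z|_\Sigma=|\Sigma^{-1/2}z|$. Bounds on $\nabla_\mu^2W$ refer to second derivatives along lines, which exist almost everywhere on every line.

**Theorem 2.** *Assume that $Q(z)=\max_{\pi\in\Pi}\pi^{\mathrm T}z$, where $\Pi\subset\mathbb R^m$ is compact and convex with nonempty interior. Let $\Sigma\succ0$, and let $w$ and $D$ be the minimal width and the diameter of $\Sigma^{1/2}\Pi$. Then:*

(A) *With $M$ given by* (2.2),

$$\frac{M\Sigma M}{\operatorname{tr}M\Sigma+\mu^{\mathrm T}M\mu}\preceq\nabla^2_\mu W(\mu,\Sigma)\preceq M, \tag{2}$$

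*and*

$$\frac{w^4}{16D^3m^{3/2}(1+|\mu|_\Sigma)^3}\,\Sigma^{-1}\preceq\nabla^2_\mu W(\mu,\Sigma)\preceq\frac D2\,\Sigma^{-1}. \tag{3}$$

(B) *Let $b$ have mean $\nu$ and covariance matrix $\Sigma$. Let $\hat x$ be a minimax solution for these moments, and put $\rho=|\nu-A\hat x|_\Sigma$. Let $\hat x^N$ be a minimax solution for the empirical moments of $N$ independent copies of $b$. Then, for every $N$,*

$$E\min\{1,|A(\hat x^N-\hat x)|_\Sigma^2\}\le48\Big(\frac Dw\Big)^4m^{3/2}(2+\rho)^3\,\frac{E|b-\nu|_\Sigma^4}{N}. \tag{4}$$

**Proof.** We may suppose that $\Sigma=I$. We use the notation of part (c) of the proof of Theorem 1.

(a) Under $F^*$, Euler's identity for $Q$ gives $q(z)=\nabla q(z)^{\mathrm T}z$. Equivalently, $z^{\mathrm T}Mz=2q(0)$ almost surely. Taking expectations identifies this constant as

$$s=\operatorname{tr}M+\mu^{\mathrm T}M\mu .$$

The functions $1,\zeta_1,\dots,\zeta_m$ are orthonormal under $F^*$. Bessel's inequality for the vector function $(v^{\mathrm T}\zeta)M^{1/2}z$ reads

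$$v^{\mathrm T}Mv+|M^{1/2}(T_v+\mu v^{\mathrm T})|^2\le s|v|^2 .$$

Since $v^{\mathrm T}Mv\le|v|^2\operatorname{tr}M$, we also have

$$v^{\mathrm T}Mv+|M^{1/2}(-\mu v^{\mathrm T})|^2\le s|v|^2 .$$

Averaging the two inequalities and using convexity of the squared norm, we get

$$v^{\mathrm T}Mv+\tfrac14\operatorname{tr}MT_v^2\le s|v|^2 .$$

Now $(I-C_v^{1/2})^2=\frac14T_v^2+O(|v|^3)$. Taking $v=Mh/s$ in (2.5) gives $R(h,0)\ge|Mh|^2/(2s)-O(|h|^3)$. Together with (2.4), this proves (2).

(b) For $\pi\in\Pi$ we have $\pi^{\mathrm T}z\le q(z)$ for all $z$. This means

$$(\pi-\nabla q(0))^{\mathrm T}M^{-1}(\pi-\nabla q(0))\le s .$$

Comparing the widths of $\Pi$ and of this ellipsoid gives $sM\succeq\frac14w^2I$.

By (2.3), the random vector $\pi=\nabla Q(z)\in\Pi$ has covariance matrix $M^2$. Hence $M\preceq\frac12DI$ and $\operatorname{tr}M\le(m\operatorname{tr}M^2)^{1/2}\le D\sqrt m$.

Choose $\pi^*\in\Pi$ with $\pi^{*\mathrm T}\mu=Q(\mu)$. Since $(\pi^*-\pi)^{\mathrm T}z\le0$, we have $0\le(\pi^*-\pi)^{\mathrm T}\mu\le D|\zeta|$. Therefore $|M\mu|^2=\operatorname{var}(\pi^{\mathrm T}\mu)\le D^2m$, and so $s\le D\sqrt m\,(1+|\mu|)$. Inserting these estimates in (2) proves (3).

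(c) Put $t=|A(\hat x^N-\hat x)|$ and $\lambda=w^4/(16D^3m^{3/2}(2+\rho)^3)$. By (3), concavity of $f$ and optimality of $\hat x$,

$$f(\hat x;\eta)-f(\hat x^N;\eta)\ge\tfrac12\lambda\min\{1,t^2\}.$$

Together with (1) this gives

$$\min\{1,t^2\}\le(D/\lambda)\min\{1,\delta^2\}.$$

For $\delta>\frac12$ this inequality is trivial, because $D/\lambda\ge4$.

Let $e$ and $G$ be the sample means of $b-\nu$ and of $(b-\nu)(b-\nu)^{\mathrm T}-I$. Then $\delta^2=|e|^2+|G-ee^{\mathrm T}|^2$, so $\min\{1,\delta^2\}\le3|e|^2+2|G|^2$. The expectation of the right-hand side is $(m+2E|b-\nu|^4)/N\le3E|b-\nu|^4/N$. This proves (4). ∎

**Remark 3.** For $m=1$ and $Q(z)=d\max\{-z,0\}$, the lower bound in (2) equals $\frac12d\sigma^2(\sigma^2+\mu^2)^{-3/2}$. This is exactly the second derivative found in [5, Theorem 4], so the constant in (2) cannot be improved. The bound (4) involves neither the number of variables nor the number of first-stage constraints.

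In many models only some right-hand sides are random, and $x$ also enters the other rows. The solution need not then be unique. For linear programs the rate $N^{-1/2}$ nevertheless survives, with no rank condition.

Consider a second-stage linear program with fixed matrices and prices, whose right-hand side is affine in $(x,\xi)$. If its value is finite on $\mathscr X\times\mathbb R^l$, duality gives it the form

$$\varphi(x;\xi)=\max_{1\le j\le J}(\pi_j^{\mathrm T}\xi+a_j^{\mathrm T}x+\alpha_j). \tag{5}$$

**Theorem 3.** *Assume:*

(i) *The recourse cost has the form* (5), *$c$ is linear, and $\mathscr X$ is a nonempty bounded polyhedron.*

(ii) *The moments $\eta$ are the mean and the nonsingular covariance matrix of $\xi$.*

*Let $\hat X(y)$ denote the set of minimax solutions. Then there are $\gamma,K>0$ such that*

$$\max_{\mathscr X}f(\cdot\,;\eta)-f(x;\eta)\ge\gamma\operatorname{dist}(x,\hat X(\eta))^2\quad\text{for all }x\in\mathscr X, \tag{6}$$

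*and $\operatorname{dist}(x',\hat X(\eta))\le K|y-\eta|$ for all $y$ near $\eta$ and all $x'\in\hat X(y)$.*

**Proof.** Subtracting $\pi_1^{\mathrm T}\xi$ from (5) does not change the solutions. By the projection property, we may then replace $\xi$ by its projection on the span of the vectors $\pi_j-\pi_1$. If this span is zero, we have a linear program independent of $y$, and both assertions are standard. Otherwise we may suppose that the $\pi_j$ affinely span $\mathbb R^l$ and that $\eta=(\nu,I)$. Each $\varphi(x;\cdot)$ then satisfies assumption (i) of Theorem 1.

For $p$ in the unit simplex $\Delta\subset\mathbb R^J$, let $\bar\pi_p$ and $\Gamma_p$ be the mean and the covariance matrix of $\pi_j$ when $j$ has distribution $p$. As in [1],

$$\Phi(x;\eta)=\max_{p\in\Delta}\Big\{\sum_jp_j(\pi_j^{\mathrm T}\nu+a_j^{\mathrm T}x+\alpha_j)+\operatorname{tr}\Gamma_p^{1/2}\Big\}. \tag{7}$$

Indeed, for nonsingular $\Gamma_p$ the choice $\xi=\nu+\Gamma_p^{-1/2}(\pi_j-\bar\pi_p)$ shows that $\Phi$ is at least the expression in braces. By continuity this holds for all $p$. By (2.3), equality holds when $p$ is the distribution of an active index under $F^*$.

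Let $\Lambda(x,p)$ be the expression in braces minus $c(x)$. It is affine in $x$, and concave and continuous in $p$. It therefore has a saddle point $(x^*,p^*)$ on $\mathscr X\times\Delta$.

The matrix $\Gamma_{p^*}$ is nonsingular. To see this, mix $p^*$ with a fraction $t$ of the uniform distribution. The new covariance matrix is at least $(1-t)\Gamma_{p^*}+t\varepsilon I$, with $\varepsilon>0$. If $\Gamma_{p^*}$ were singular, $\Lambda(x^*,\cdot)$ would increase by at least $\sqrt{t\varepsilon}-O(t)$, which is impossible.

Thus $\operatorname{tr}\Gamma_p^{1/2}$ is smooth near $p^*$. For large $\kappa$, it is bounded below on $\Delta$ by its linearization at $p^*$ minus $\kappa|p-p^*|^2$. Substituting this minorant in $\Lambda$ gives a function $\Lambda_0\le\Lambda$.

The functions $\Lambda$ and $\Lambda_0$ have the same values and the same $p$-gradients at $p^*$. Hence $(x,p^*)$ is a saddle point of one exactly when it is a saddle point of the other. Since saddle points form a product set, the function

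$$f_0(x)=\max_{p\in\Delta}\Lambda_0(x,p)\le-f(x;\eta)$$

has the same minimum and the same minimizers on $\mathscr X$ as $-f(\cdot\,;\eta)$.

The function $f_0$ is convex and piecewise linear-quadratic [15, Example 11.18]. On a bounded polyhedron, such a function exceeds its minimum by at least a positive multiple of the squared distance to its set of minimizers [11]. This proves (6). The last assertion follows from (6) and (1). ∎

**Remark 4.** The power $m^{3/2}$ in (3) is best possible. Let $\Pi$ be the convex hull of a regular simplex inscribed in the unit sphere and the concentric ball of radius $\frac12$. For $\Sigma=I$ we have $1\le w\le D\le2$.

For the simplex alone, the majorant (2.2) at $\mu=0$ is $(m+|z|^2)/(2\sqrt m)$, and $F^*$ is uniform on the vertices multiplied by $\sqrt m$. By continuity, the majorants for small $\mu$ also exceed $|z|/2$, so the ball plays no role there. Formula (7) becomes

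$$W(\mu,I)=m^{-1/2}\max_v\{\mu^{\mathrm T}v+\operatorname{tr}C_v^{1/2}\},$$

the maximum being over those $v$ for which $1+v^{\mathrm T}\zeta\ge0$ at all atoms. Here $\operatorname{tr}T_v=0$, and Parseval's identity gives $\operatorname{tr}T_v^2=(m-1)|v|^2$. Hence $\operatorname{tr}C_v^{1/2}=m-\frac18(m+3)|v|^2+O(|v|^3)$, and

$$\nabla_\mu^2W(0,I)=\frac{4}{(m+3)\sqrt m}\,I .$$

## 4. Other moment conditions

We now ask which other moments could replace the mean and the covariance in Theorem 1. Let $A$ be fixed, and let $\mathscr F_\eta$ consist of all distributions of $b$ with $Eg(b)=\eta$, where $g=(g_1,\dots,g_k)$. The functions $1,g_1,\dots,g_k$ are supposed linearly independent. As in [5], $\eta$ ranges over the interior $Y_g$ of $\operatorname{conv}g(\mathbb R^m)$.

Let $\mathscr G$ be the linear span of $1,g_1,\dots,g_k$, and let $\mathscr G_0$ be the span of the nonnegative functions in $\mathscr G$. Let $\mathscr P_2$ be the space of all polynomials of degree at most two.

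**Theorem 4.** *Assume:*

(i) *$m\ge2$, and the functions $g_i$ are continuous.*

(ii) *$\mathscr G$ is invariant under translations of $\mathbb R^m$.*

(iii) *$\mathscr G$ contains a function that majorizes $|z|$.*

*Then:*

(A) *If $\mathscr G_0=\mathscr P_2$, then for $\eta\in Y_g$ the covariance matrix is nonsingular. For every convex Lipschitz $Q$, the function $\Phi(\cdot\,;\eta)$ is the same as if only the mean and the covariance were prescribed. Hence Theorem 1 applies.*

(B) *If $\mathscr G_0\ne\mathscr P_2$, there are $\eta\in Y_g$ and a program* (1.1) *for which no selection of minimax solutions is continuous at $\eta$. The program satisfies assumptions* (i), (ii) *of Theorem 1, with $Q$ polyhedral, $A$ of full column rank and $\mathscr X=[-1,1]^2$. Moreover, for the sample moments $y^N$ of a suitable distribution in $\mathscr F_\eta$, each of the events $\hat x_1(y^N)\ge\frac12$ and $\hat x_1(y^N)\le-\frac12$ has probability tending to $\frac12$.*

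Assumption (ii) says that the available information does not depend on the choice of origin. Without (iii), the worst-case mean of $|b|$ would be infinite.

**Proof.** (a) Let $\mathscr G_0=\mathscr P_2$ and $\eta\in Y_g$. No nonzero nonnegative function in $\mathscr G$ has mean zero, so the covariance matrix is nonsingular.

The argument leading to (2.2) gives a majorant $q\in\mathscr G$ of $Q(\cdot-Ax)$ whose expectation is $\Phi(x;\eta)$. After subtracting an affine minorant of $Q(\cdot-Ax)$, it becomes a nonnegative element of $\mathscr G$. Thus $q\in\mathscr P_2$, and $\Phi(x;\eta)$ bounds the expected cost under every distribution with the given mean and covariance. This proves (A).

(b) From now on let $\mathscr G_0\ne\mathscr P_2$. Translations act on $\mathscr G$ as a continuous commutative matrix group. Hence every function in $\mathscr G$ is a finite linear combination of terms $z^\beta e^{\lambda^{\mathrm T}z}$, with *frequencies* $\lambda\in\mathbb C^m$.

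Take a basis of $\mathscr G_0$ consisting of nonnegative functions. Add a generic positive combination of them to the function in (iii). This gives $q\in\mathscr G_0$ with $q(z)\ge|z|$, such that every term occurring in an element of $\mathscr G_0$ occurs in $q$.

For $|\pi|<1$, the function $q(z)-\pi^{\mathrm T}z$ is coercive. For almost every such $\pi$ its minimizer is unique, because the conjugate of $q$ is differentiable almost everywhere. By Sard's theorem, for almost every $\pi$ the Hessian at the minimizer is also nonsingular. Fix such a $\pi$. For nearby slopes, the minimizers are given by the local inverse of $\nabla q$.

We obtain an open set $U$ on which $\nabla q$ is an analytic diffeomorphism, and at whose points the tangent planes of $q$ lie below $q$ on all of $\mathbb R^m$.

*Claim.* There are $h\ne0$ and a set $\mathscr S\subset\mathbb R^m$ with the following properties:

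1. The tangent planes of $q$ at points of $\mathscr S$ lie below $q$.
2. On $\mathscr S$, the function $h^{\mathrm T}\nabla q$ is constant but $\nabla q$ is not.
3. No nonzero nonnegative function in $\mathscr G$ vanishes on $\mathscr S$.

Suppose first that $q\in\mathscr P_2$. Then its Hessian is positive definite and $\mathscr G_0$ is a proper subspace of $\mathscr P_2$. Squares of nonconstant affine functions span $\mathscr P_2$, so $\ell^2\notin\mathscr G_0$ for one such function $\ell$. Write $\ell=h^{\mathrm T}\nabla q-\text{const}$ and take $\mathscr S=\{\ell=0\}$. A nonnegative quadratic vanishing on $\mathscr S$ is a multiple of $\ell^2$. The claim follows in this case.

(c) Suppose now that $q\notin\mathscr P_2$. Let $\mathscr R$ be the ring of complex exponential polynomials with frequencies in the group generated by those of $q$. It is a Laurent polynomial ring over $\mathbb C[z]$, hence a unique factorization domain.

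Define a size $\sigma$ on the nonzero elements of $\mathscr R$ as follows. If $q$ is a polynomial, $\sigma$ is the degree. Otherwise, fix a real linear functional $\kappa$ on $\mathbb C^m$ that is nonzero at some frequency of $q$. Let $\sigma(u)$ be the maximum minus the minimum of $\kappa$ over the frequencies of $u$. In both cases

$$\sigma\ge0,\qquad\sigma(uu')=\sigma(u)+\sigma(u'),\qquad\sigma(u)\le\sigma(q)\quad\text{for }0\ne u\in\mathscr G_0. \tag{1}$$

After a generic rotation of coordinates, choose $\pi^0\in\nabla q(U)$ and put $u_i=\partial q/\partial z_i-\pi^0_i$. Avoiding at most one value of $\pi_1^0$, we have

$$2\sigma(u_1)>\sigma(q). \tag{2}$$

Indeed, in the polynomial case $\sigma(u_1)=\sigma(q)-1$ and $\sigma(q)\ge3$. In the other case $u_1$ has the same frequencies as $q$, including zero, so $\sigma(u_1)=\sigma(q)>0$.

Each prime factor of $u_1$ divides $u_2$ for at most one value of $\pi^0_2$. We may therefore also arrange that $u_1$ and $u_2$ are coprime in $\mathscr R$. Shrink $U$ so that the coordinates $u=(u_1,\dots,u_m)$ map it onto a ball centered at zero.

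For real $t$, the set $\mathscr S_t=\{z\in U:u_1=tu_2\}$ has properties 1 and 2, with $h=(1,-t,0,\dots,0)$. Suppose that it fails property 3 for every $t$. A nonnegative function has zero gradient at its zeros. So for every $t$, some nonzero $\gamma\in\mathscr G_0$, written in the coordinates $u$, satisfies

$$\gamma(tu_2,u_2,\dots,u_m)\equiv0,\qquad\frac{\partial\gamma}{\partial u_1}(tu_2,u_2,\dots,u_m)\equiv0. \tag{3}$$

Expand (3) in power series at zero. It becomes a system of linear equations on the finite-dimensional space $\mathscr G_0$, with coefficients polynomial in $t$. All its maximal minors vanish identically. Hence it has a nonzero polynomial solution

$$\gamma_t=\sum_jt^j\gamma^{(j)},\qquad\gamma^{(j)}\in\mathscr G_0 .$$

The first identity in (3) says that $\sum_j(u_1/u_2)^j\gamma^{(j)}=0$ wherever $u_2\ne0$ in $U$. Differentiating with respect to $u_1$ and using the second identity gives $\sum_jj(u_1/u_2)^{j-1}\gamma^{(j)}=0$. By analyticity, both relations hold in the field of fractions of $\mathscr R$.

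Thus $u_1/u_2$ is a double root of $\gamma_t$, regarded as an element of $\mathscr R[t]$. Since $u_1$ and $u_2$ are coprime, Gauss's lemma shows that $(u_1-tu_2)^2$ divides $\gamma_t$ in $\mathscr R[t]$.

For all but finitely many real $t$, we have $\gamma_t\ne0$ and $\sigma(u_1-tu_2)\ge\sigma(u_1)$. For such $t$, (1) gives $\sigma(q)\ge\sigma(\gamma_t)\ge2\sigma(u_1)$. This contradicts (2), and the claim is proved.

(d) We now construct the program. Since $\mathscr G$ is finite-dimensional, $\mathscr S$ may be replaced by a finite subset $\{b^1,\dots,b^J\}$ with the same three properties. Let $\ell_j$ be the tangent affine function of $q$ at $b^j$, let $\pi_j$ be its gradient, and let $\tau$ be the common value of $h^{\mathrm T}\pi_j$.

Choose $e\in\mathbb R^m$ such that the numbers $e^{\mathrm T}\pi_j$ are not all equal. Then $A=(h,e)$ has rank two. Put

$$Q(z)=\max\Big\{\max_j\ell_j(z),\ \max_i|z_i|-|h|-|\tau|\Big\}.$$

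This function is polyhedral and coercive, so it satisfies assumption (i) of Theorem 1. Also

$$Q(z-x_1h)\le q(z)-\tau x_1\quad\text{for all }z\text{ and }|x_1|\le1. \tag{4}$$

For a probability vector $p$ with positive components, let $F_p$ put mass $p_j$ at $b^j$, and let $\eta(p)$ be its moment vector. By property 3, $\eta(p)\in Y_g$. Put $\alpha_p=\sum_jp_jq(b^j)$ and $\beta_p=\sum_jp_je^{\mathrm T}\pi_j$. There is $C>0$, independent of $p$, such that on $\mathscr X=[-1,1]^2$

$$0\le\Phi(x;\eta(p))-(\alpha_p-\tau x_1-\beta_px_2)\le Cx_2^2. \tag{5}$$

For the left inequality, use $F_p$ and $Q\ge\ell_j$. For the right one, (4) gives $Q(b-Ax)\le q(b-x_2e)-\tau x_1$. By (ii), this majorant belongs to $\mathscr G$ as a function of $b$. Its expectation may therefore be computed under $F_p$, and Taylor's formula gives the bound.

Fix a positive probability vector $p^0$ and define the continuous concave function

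$$c(x)=-\tau x_1-\beta_{p^0}x_2-15C\Big[\frac{(x_2^+)^2}{2+x_1}+\frac{(x_2^-)^2}{2-x_1}\Big].$$

Let $\varepsilon=\beta_p-\beta_{p^0}$, and suppose that $0<\varepsilon\le12C$. By (5), at the point $(1,\varepsilon/(12C))$ the value of $f(x;\eta(p))+\alpha_p$ is at least $\varepsilon^2/(24C)$. At any $x\in\mathscr X$ it is at most $(2+x_1)\varepsilon^2/(60C)$. Every minimax solution therefore has $x_1\ge\frac12$. Symmetrically, every minimax solution has $x_1\le-\frac12$ when $-12C\le\varepsilon<0$.

Both signs of $\varepsilon$ occur arbitrarily close to $p^0$. Hence no selection is continuous at $\eta=\eta(p^0)$.

For a sample from $F_{p^0}$ we have $y^N=\eta(p^N)$, where $p^N$ is the vector of relative frequencies. The corresponding $\varepsilon$ is a centered, nondegenerate sample mean. The last assertion follows from the central limit theorem. ∎

**Remark 5.** Part (B) covers both too little and too much information. It applies when only the means and variances are prescribed, which is the set used in [5, Theorem 4]. Thus the stability found there for simple recourse does not extend to the class of programs in Theorem 1. It also applies when all moments up to any order $d\ge4$ are prescribed, or when an exponential moment is added to the mean and the covariance. Adding only third-order moments falls under part (A), since they do not change the objective.

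## References

[1] S.D. Ahipaşaoğlu, X. Li and K. Natarajan, "A convex optimization approach for computing correlated choice probabilities with many alternatives", *IEEE Transactions on Automatic Control* 64 (2019) 190–205.

[2] D. Bertsimas, X.V. Doan, K. Natarajan and C.-P. Teo, "Models for minimax stochastic linear optimization problems with risk aversion", *Mathematics of Operations Research* 35 (2010) 580–602.

[3] M. Claus, R. Schultz and K. Spürkel, "Strong convexity in stochastic programs with deviation risk measures", arXiv:1802.06585 (2018).

[4] E. Delage and Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems", *Operations Research* 58 (2010) 595–612.

[5] J. Dupačová, "Stability in stochastic programming with recourse – estimated parameters", *Mathematical Programming* 28 (1984) 72–83.

[6] J. Dupačová, "Uncertainties in minimax stochastic programs", *Optimization* 60 (2011) 1235–1250.

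[7] K. Isii, "On sharpness of Tchebycheff-type inequalities", *Annals of the Institute of Statistical Mathematics* 14 (1962) 185–197.

[8] A.J. King and R.T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming", *Mathematics of Operations Research* 18 (1993) 148–162.

[9] B. Kirchheim and J. Kristensen, "Differentiability of convex envelopes", *Comptes Rendus de l'Académie des Sciences, Série I* 333 (2001) 725–728.

[10] D. Kuhn, S. Shafiee and W. Wiesemann, "Distributionally robust optimization", arXiv:2411.02549 (2024).

[11] W. Li, "Error bounds for piecewise convex quadratic programs and applications", *SIAM Journal on Control and Optimization* 33 (1995) 1510–1529.

[12] Y. Liu, A. Pichler and H. Xu, "Discrete approximation and quantification in distributionally robust optimization", *Mathematics of Operations Research* 44 (2019) 19–37.

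[13] I. Popescu, "Robust mean-covariance solutions for stochastic optimization", *Operations Research* 55 (2007) 98–112.

[14] M. Riis and K.A. Andersen, "Applying the minimax criterion in stochastic recourse programs", *European Journal of Operational Research* 165 (2005) 569–584.

[15] R.T. Rockafellar and R.J-B Wets, *Variational analysis* (Springer, Berlin, 1998).

[16] H. Scarf, "A min-max solution of an inventory problem", in: K.J. Arrow, S. Karlin and H. Scarf, eds., *Studies in the mathematical theory of inventory and production* (Stanford University Press, Stanford, 1958) pp. 201–209.

[17] R. Schultz, "Strong convexity in stochastic programs with complete recourse", *Journal of Computational and Applied Mathematics* 56 (1994) 3–22.

[18] A. Shapiro, "Asymptotic analysis of stochastic programs", *Annals of Operations Research* 30 (1991) 169–186.

[19] H. Sun and H. Xu, "Convergence analysis for distributionally robust optimization and equilibrium problems", *Mathematics of Operations Research* 41 (2016) 377–401.

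[20] J. Zhang, H. Xu and L. Zhang, "Quantitative stability analysis for distributionally robust optimization with moment constraints", *SIAM Journal on Optimization* 26 (2016) 1855–1882.
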